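# De-anonymizing scale-free social networks without graph slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiasserini, Garetto and Leonardi showed that two edge-sampled copies of a scale-free graph can be matched on $\Theta(n)$ vertices, without errors, from $n^{\epsilon}$ seeds selected by degree or from $n^{1/2+\epsilon}$ uniform seeds. The setting is a Chung–Lu graph with exponent $2<\beta<3$, constant average degree, largest weight about $\sqrt n$, and constant sampling probability. We give a short, self-contained proof of this result. Their cascade of degree slices is replaced by a simpler algorithm which, after one start-up step, always matches the pair with the most marks. The analysis rests on a Chernoff bound, two comparisons of expected values, and the gambler's ruin estimate.

## I. Introduction

A person who uses two online services tends to have many of the same contacts on both. Removing the names from one contact graph therefore gives little protection. An attacker who knows a few corresponding accounts, the *seeds*, can recognize their common contacts and continue from there [2]. The basic quantitative question is how many seeds this takes.

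Yartseva and Grossglauser [3] studied the question on Erdős–Rényi graphs. In their algorithm, each matched pair gives a *mark* to the neighboring pairs, and a pair is matched when its marks reach a threshold. Korula and Lattanzi [4] treated preferential attachment graphs with a nearly linear number of seeds. Unequal degrees create a specific difficulty: two different hubs may collect many more marks than the two copies of an ordinary user.

Chiasserini, Garetto and Leonardi [1] overcame this difficulty on Chung–Lu graphs with their degree-driven matching (DDM) algorithm. It cuts the graph into logarithmically many weight slices, with slice-dependent thresholds. Their proof handles the first slice through [3], and hence through the bootstrap percolation theory of [10]. It then treats four further weight regimes, the errors made in assigning vertices to slices, and the conversion of seeds between slices.

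Bringmann, Friedrich and Krohmer [5] also obtained the $n^\epsilon$ bound, in quasilinear time, using weight estimates and separate procedures for large and small weights. Yu, Xu and Lin [6] reduced the number of uniform seeds to order $(\log n)^{4-\beta}$ by counting multi-hop marks. They keep the cascade of slices.

**Contribution.** We prove the guarantees of [1], in its setting, without the cascade and without quoting any percolation theorem. The proof has two parts.

* *Errors.* A wrong pair need not stay below a threshold adapted to its degrees. It only has to lose against the correct pair with which it competes. Once one band of high-degree vertices is matched, that band alone gives the correct pair more marks than the wrong pair can receive from the whole graph, unless the wrong pair has only $O(\log n)$ marks.
* *Progress.* Scan the vertices once, by decreasing weight. If half of the predecessors of a vertex of weight $w$ have been reached, it expects $\Omega(w^{3-\beta})$ marks from them. Keeping this majority is a gambler's ruin problem.

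The algorithm we analyze is not DDM itself. With high probability, however, its output contains the output of every error-free run of DDM from the same seeds. We do not claim the running time of [5] or the seed count of [6].

Several ingredients are borrowed. Matching best-scoring pairs first appears in [3], [4], [7], and is analyzed in [8] as a completion step on Erdős–Rényi graphs. Examining the first error, and bounding the common neighbors of low-degree vertices, follows [4]. Enclosing a graph-dependent set between two fixed sets is used in [6]. Our two degree caps play the role of the inner and outer regions in the appendix of [1]. The downward spread of bootstrap percolation from the hubs was established, layer by layer, by Amini and Fountoulakis [9]. What we add is that the single comparison and the single scan above can replace all the slices.

## II. Model and matching algorithm

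### A. Basic assumptions

Fix constants $2<\beta<3$, $\bar w>0$ and $0<s\le1$. The groundtruth graph has vertex set $V=\{1,\dots,n\}$. Its edges $(i,j)$, $i\ne j$, are present independently with probabilities

$$p_{ij}=\min\Big\{\frac{w_iw_j}{n\bar w},1\Big\},\qquad w_i=\bar w\,\frac{\beta-2}{\beta-1}\Big(\frac n{i+i_0}\Big)^{1/(\beta-1)} .$$

The offset $i_0=i_0(n)$ determines the largest weight $w_1$. Throughout, we assume

$$n^{c}\le w_1=O(\sqrt n)\quad\text{for some constant }c>0 .$$

The seed counts of [1] concern the case $w_1=n^{1/2-o(1)}$. Its slices start from weight $n^{1/2}$, and the slice at weight $n^\gamma$ must be populated for $\gamma$ arbitrarily close to $1/2$.

The observed graphs $\mathcal G_1$ and $\mathcal G_2$ each keep every groundtruth edge with probability $s$, all choices being independent. We write $d_1,d_2$ for their degrees, $\Delta$ for the maximum degree of $\mathcal G_1$, and $w(A)=\sum_{k\in A}w_k$.

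### B. Problem definition

The *pair* $[i,j]$ consists of vertex $i$ of $\mathcal G_1$ and vertex $j$ of $\mathcal G_2$. It is *good* if $i=j$ and *bad* otherwise. The algorithm sees the two graphs with their labels hidden, together with the good pairs $[k,k]$ for $k$ in a seed set $S$. It should match many good pairs and no bad pair with high probability (w.h.p.), that is, with probability tending to 1.

**Definition 1.** The seed set $S$ is *sufficient* if there are sets $S^-,S^+$, independent of the graphs, such that w.h.p.

$$S^-\subseteq S\subseteq S^+,\qquad w(S^+)=O(w(S^-)),\qquad w_1\,w(S^-)\ge n\log^5 n .$$

For seeds placed independently of the graphs, take $S^-=S^+=S$, so that only the last inequality matters. Two different sets are needed only for seeds selected by their observed degrees.

### C. Overview of the algorithm

A matched pair $[k,l]$ gives one mark to $[i,j]$ if $(i,k)$ is an edge of $\mathcal G_1$ and $(j,l)$ is an edge of $\mathcal G_2$. A pair is *free* if both its vertices are unmatched. Put $L=6\log n$, with the natural logarithm.

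> **Algorithm 1: most marks first (MMF).** Match the seeds, then proceed as follows, breaking ties arbitrarily.
>
> 1. *Start-up.* Count only the marks given by seeds. Call $[i,j]$ *eligible* if $d_1(i)\le\Delta/L^2$ and $d_2(j)\le\Delta/L$. While some free eligible pair has more than $3L$ marks, match a free eligible pair with the most marks.
> 2. *Main loop.* Count the marks given by all pairs matched so far. While some free pair has at least 4 marks, match a free pair with the most marks.

The algorithm runs in polynomial time. It does not need the weights, $\beta$, $\bar w$ or $s$. The start-up postpones the largest hubs, which the seeds alone may fail to tell apart.

## III. Notation and preliminary results

We write $a\asymp b$ for $a=\Theta(b)$. Implied constants depend neither on $n$ nor on the vertices involved, and $n$ is taken large.

**Weights.** By definition, $i+i_0$ is a constant multiple of $nw_i^{1-\beta}$. Hence $i_0\to\infty$, $i_0=o(n)$ and $w_n\asymp1$. Using $w_1^2=O(n)$ and comparing sums with integrals, we get

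$$p_{ij}\asymp \frac{w_iw_j}{n},\qquad w(V)\asymp n,\qquad \sum_k w_k^2=O(nw_1^{3-\beta}). \tag{1}$$

Let $w_n\le y\le w_1/2$. In the same way, each of the sets $V_y=\{i:w_i\ge y\}$ and $\{i:y\le w_i\le2y\}$ has $\Theta(ny^{1-\beta})$ elements and total weight $\Theta(ny^{2-\beta})$. We single out the *hubs* $H$ and the *band* $B\subseteq H$:

$$x=w_1/L^3,\qquad H=V_x=\{1,\dots,h\},\qquad B=\{i:x\le w_i\le 2x\}.$$

**Concentration.** If $X$ is a sum of independent indicators with mean $\mu$, then

$$\mathbb P\big(|X-\mu|\ge\mu/2+t\big)\le2e^{-t/2}\qquad(t\ge0). \tag{2}$$

This Chernoff bound follows from Markov's inequality and $\mathbb Ee^{\pm X/2}\le\exp(\mu(e^{\pm1/2}-1))$, since $e^{1/2}-1<3/4$ and $1-e^{-1/2}>1/4$. For $t=L$, its right-hand side is $2n^{-3}$.

Both degrees of vertex $i$ have mean $\Theta(w_i)$. So (2) shows that w.h.p., for all $i$,

$$d_1(i)+L\asymp d_2(i)+L\asymp w_i+L,\qquad\text{and hence}\qquad\Delta\asymp w_1. \tag{3}$$

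**Marks.** Let $M_{ij}(A)$ be the number of marks that the good pairs $[k,k]$, $k\in A$, give to $[i,j]$. It is increasing in $A$. For fixed $A$ it is a sum of independent indicators, because different $k$ involve different edges. By (1),

$$\mathbb EM_{ii}(A)\asymp\frac{w_i\,w(A\setminus\{i\})}{n},\qquad \mathbb EM_{ij}(A)=O\Big(\frac{w_iw_j}{n^2}\sum_{k\in A}w_k^2\Big)\quad(i\ne j). \tag{4}$$

Since $i_0=o(h)$, a vertex $i>h$ has $i-1\asymp nw_i^{1-\beta}$ predecessors, each of weight at least $w_i$. Thus there is a constant $\kappa>0$ such that, with $\lambda_i=\kappa w_i^{3-\beta}$,

$$\mathbb EM_{ii}(A)\ge8\lambda_i\quad\text{if $i>h$ and the fixed set $A$ contains at least half of }\{1,\dots,i-1\}. \tag{5}$$

Call $i$ *heavy* if $\lambda_i>3L$, and *light* otherwise. The heavy vertices form an initial segment of $V$.

## IV. Analysis of the MMF algorithm

Our main result is the following. Section IV-A derives the seed counts of [1] from it.

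**Theorem 1.** *In the model of Section II-A, let the seed set be sufficient. Then w.h.p.:*

*(i) MMF matches $\Theta(n)$ good pairs and no bad pair.*

*(ii) It matches every vertex of weight at least $C(\log n)^{1/(3-\beta)}$, for a suitable constant $C$. Given any deterministic set $U=U(n)$ whose smallest weight tends to infinity, it matches all but $o(|U|)$ vertices of $U$.*

*(iii) Its output contains the output of every error-free run, from the same seeds, of any algorithm that requires at least 4 marks to match a pair. DDM is such an algorithm.*

We first compare bad pairs with good ones. Part (c) below holds for all sets $A$ at once, so the order in which the algorithm matches vertices will cause no dependence problems.

**Proposition 1.** *For a sufficient seed set $S$, w.h.p. the following hold for all $i\ne j$.*

*(a) If $i\in H$, then $M_{ii}(S)>3L$.*

*(b) If $d_2(j)\le\Delta/L$ and $M_{ij}(S)>3L$, then $M_{ii}(S)>M_{ij}(S)$.*

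*(c) If $B\subseteq A\subseteq V$ and $M_{ij}(A)>3L$, then $M_{ii}(A)>M_{ij}(A)$.*

*(d) If $i$ and $j$ are light, then $M_{ij}(V)\le3$.*

*Proof.* Condition on sets $S^\pm$ that satisfy the two weight conditions of Definition 1. This does not change the law of the graphs. By (2), w.h.p. each of the at most $4n^2$ variables $X=M_{kl}(A)$, with $k,l\in V$ and $A\in\{S^-,S^+,B,V\}$, satisfies

$$\tfrac12\mathbb EX-L\le X\le\tfrac32\mathbb EX+L .$$

Assume this, together with (3) and $S^-\subseteq S\subseteq S^+$. If two of these variables have $\mathbb EX\le\mathbb EY/6$, then $X\le\mathbb EY/4+L\le(Y+3L)/2$. Therefore

$$\mathbb EX\le\mathbb EY/6\ \text{ and }\ X>3L\quad\Longrightarrow\quad Y>X. \tag{6}$$

Both $w(S^-)$ and $w(B)\asymp nx^{2-\beta}$ are of larger order than $\sqrt n$. So removing $i$ from these sets does not affect the first estimate in (4).

(a) We have $\mathbb EM_{ii}(S^-)=\Omega(x\,w(S^-)/n)=\Omega(L^2)$. Hence $M_{ii}(S)\ge M_{ii}(S^-)>3L$.

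(b) Take $X=M_{ij}(S^+)\ge M_{ij}(S)$ and $Y=M_{ii}(S^-)\le M_{ii}(S)$. By (3), $w_j=O(w_1/L)$. Then (4) gives

$$\frac{\mathbb EX}{\mathbb EY}=O\Big(\frac{w_jw_1}{n}\cdot\frac{w(S^+)}{w(S^-)}\Big)=O(1/L),$$

and (6) applies.

(c) Take $X=M_{ij}(V)\ge M_{ij}(A)$ and $Y=M_{ii}(B)\le M_{ii}(A)$. By (1), (4) and $w_jw_1=O(n)$,

$$\mathbb EX=O\big(w_iw_jw_1^{3-\beta}/n\big)=O\big(w_iw_1^{2-\beta}\big),\qquad \mathbb EY\asymp w_ix^{2-\beta}. \tag{7}$$

The ratio is $O(L^{-3(\beta-2)})$, which tends to 0 because $\beta>2$. Again (6) applies.

(d) Light vertices have weight $n^{o(1)}$. So the first bound in (7) gives $\mathbb EX\le n^{(1-\beta)/2+o(1)}$ for $X=M_{ij}(V)$. A union bound over quadruples of indicators gives $\mathbb P(X\ge4)\le(\mathbb EX)^4$. The sum over all light bad pairs is at most $n^{4-2\beta+o(1)}\to0$. ∎

We next find a large set of vertices that the algorithm cannot miss. Let $m$ be the last vertex with $\lambda_m\ge4$. This condition only asks that the weight exceed a constant, so $m=\Theta(n)$. Put $R_h=H$ and, for $i=h+1,\dots,m$,

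$$R_i=\begin{cases}R_{i-1}\cup\{i\}&\text{if }M_{ii}(R_{i-1})\ge\lambda_i,\\ R_{i-1}&\text{otherwise.}\end{cases}$$

Let $R=R_m$. This scan is used only in the analysis.

**Proposition 2.** *W.h.p. $|R|>m/2$ and $R$ contains every heavy vertex. For $U$ as in Theorem 1, w.h.p. $|U\setminus R|=o(|U|)$.*

*Proof.* The walk $Z_i=2|R_i|-i$ starts at $Z_h=h$. It steps up when a vertex is accepted and down when a vertex is rejected. The scan before step $i$ depends only on edges inside $\{1,\dots,i-1\}$, which are independent of the edges at $i$. So, given a past with $Z_{i-1}>0$, the variable $M_{ii}(R_{i-1})$ is a sum of independent indicators. By (5), its mean is $\mu\ge8\lambda_i$. Taking $t=\mu/4$ in (2), we get

$$\mathbb P(i\notin R\mid\text{past})\le2e^{-\lambda_i}<\tfrac14\qquad\text{whenever }Z_{i-1}>0. \tag{8}$$

Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the process $3^{-Z_i}$, stopped when the walk hits 0, is a supermartingale. The event $F$ that the walk never hits 0 therefore has probability at least $1-3^{-h}\to1$. On $F$ we have $|R|>m/2$.

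By (8), $\mathbb P(F\cap\{i\notin R\})\le2e^{-\lambda_i}$ for every $i\le m$. Summed over the heavy vertices, this is at most $2ne^{-3L}\to0$. Summed over $U$, it is $o(|U|)$, and Markov's inequality gives the last claim. ∎

*Proof of Theorem 1.* Assume (3) and the conclusions of both propositions. The rest of the argument is deterministic. Note that, as long as no error has been made, if $[i,j]$ is free then so is $[i,i]$.

*Start-up.* Suppose that the first error is $[i,j]$ and occurs in the start-up. By (3), $d_2(i)=O(d_1(i)+L)=O(\Delta/L^2)$, so $[i,i]$ is also eligible. By Proposition 1(b) it has more marks than $[i,j]$, a contradiction. So the start-up makes no error.

Each $i\in B$ has both degrees $O(\Delta/L^3)$, so $[i,i]$ is eligible. By Proposition 1(a) it has more than $3L$ marks. Hence all of $B$ is matched when the start-up ends.

*Main loop.* Consider a moment at which no error has been made, and let $A\supseteq S\cup B$ be the set of matched vertices. If $R\not\subseteq A$, let $k$ be the smallest vertex of $R\setminus A$. If $k\notin H$, then $R_{k-1}\subseteq A$. By Proposition 1(a) and the definition of $R$, the free pair $[k,k]$ satisfies

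$$M_{kk}(A)>3L\ \text{ if }k\in H,\qquad M_{kk}(A)\ge\lambda_k\ge4\ \text{ if }k\notin H. \tag{9}$$

There are two cases.

* Some heavy vertex is unmatched. Then $k$ exists and is heavy, so by (9) the pair selected next has more than $3L$ marks. It cannot be a bad pair $[i,j]$, since $[i,i]$ would have more marks by Proposition 1(c).
* All heavy vertices are matched. Then every free bad pair has at most 3 marks by Proposition 1(d), and cannot be selected.

So no error is ever made. By (9), the loop cannot stop before all of $R$ is matched. Proposition 2 now gives (i) and (ii).

Finally, the terminal set $A$ contains $S$ and satisfies $M_{ii}(A)\le3$ for all $i\notin A$. An error-free run that requires 4 marks can therefore never match a first vertex outside $A$. This proves (iii). ∎

### A. Selected and uniformly distributed seeds

It remains to check Definition 1 for the seed sets considered in [1]. Let $\partial S$ be the set of groundtruth edges between $S$ and $V\setminus S$.

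**Corollary 1.** *In the model of Section II-A, let $w_1=n^{1/2-o(1)}$ and fix a small $\epsilon>0$. The conclusions of Theorem 1 hold for:*

*(a) any seed set independent of the graphs with $w(S)=\Omega(n^{1/2+\epsilon})$, and in particular $n^{1/2+\epsilon}$ uniformly chosen seeds;*

*(b) any deterministic seed set with $|\partial S|\ge n^{1/2+\epsilon}$ w.h.p.;*

*(c) a set of $O(n^\epsilon)$ seeds, sampled at random among the vertices whose degree in $\mathcal G_1$ is at least $n^{(1-\epsilon)/2}$.*

*Proof.* (a) Take $S^\pm=S$. For uniform seeds, recall that every weight is $\Omega(1)$.

(b) By (1), $\mathbb E|\partial S|=O(w(S))$. So $w(S)=\Omega(n^{1/2+\epsilon})$, and (a) applies.

(c) Let $y=n^{(1-\epsilon)/2}$ and $\theta=n^\epsilon/(ny^{1-\beta})$. For $\epsilon<(3-\beta)/2$ we have $\theta\le1$. Put each vertex in a set $Q$ independently with probability $\theta$, and let $S=\{i\in Q:d_1(i)\ge y\}$. By (3), there is a constant $K$ such that w.h.p.

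$$S^-:=Q\cap V_{Ky}\ \subseteq\ S\ \subseteq\ Q\cap V_{y/K}=:S^+ .$$

Both $w(S^-)$ and $w(S^+)$ have mean $\Theta(\theta ny^{2-\beta})=\Theta(n^{(1+\epsilon)/2})$ and variance at most $w_1$ times the mean. By Chebyshev's inequality, both are $\Theta(n^{(1+\epsilon)/2})$ w.h.p., so $S$ is sufficient. Also $\mathbb E|S^+|\asymp n^\epsilon$, so $|S|=O(n^\epsilon)$ w.h.p. by (2). ∎

The corollary also covers the explicit bounds of [1, Proposition 3 and Theorem 9]. These use constants $1/4\le\gamma<1/2$ and $r\ge4[1+\gamma(1-\beta)]/(1-2\gamma)$. They ask for $\gg n^{\tau-\gamma}$ seeds of weight $\Theta(n^\gamma)$, or for $\gg n^\tau$ boundary edges, where

$$\tau=\gamma+\frac{(1-2\gamma)r+\gamma(\beta-1)-1}{r-1}=1-\gamma-\frac{\gamma(3-\beta)}{r-1}.$$

The condition on $r$ is equivalent to $r\ge4+4\gamma(3-\beta)/(1-2\gamma)$. It implies $\tau>\frac12+\frac{1-2\gamma}4$, so parts (a) and (b) apply.

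Two points of wording in [1] need comment.

* The boundary is defined there in the graph of pairs. We read it, as the proof in [1] does, as the edges from seeds to other *good* pairs, of which there are at most $|\partial S|$. If edges to bad pairs were counted, one hub would satisfy the hypothesis, although a single seed cannot give any pair 4 marks.
* The summary in [1, Section IV] calls $n^{1/2+\epsilon}$ uniform seeds "necessary". What is proved, there and here, is that they suffice. By [6], they are not necessary for general algorithms.

## V. Conclusions

For Chung–Lu graphs with $2<\beta<3$, constant $\bar w$ and $s$, and largest weight about $\sqrt n$, the de-anonymization guarantees of [1] follow from one comparison between good and bad pairs and one scan of the vertices. The proof also separates the roles of the two bounds on the exponent. The condition $\beta>2$ prevents errors, because a band slightly below the largest hubs outweighs all accidental common neighbors. The condition $\beta<3$ ensures progress, because a vertex of large weight has many neighbors heavier than itself.
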